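# POINTWISE ERROR OF PROJECTION ESTIMATES OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Projecting an estimator onto a closed, convex parameter set cannot increase its error in the norm that defines the projection. This paper asks what the projection does to the error at a single point. The parameter is a convex function on a finite subset of the line, the initial estimator has independent, centred normal errors, and the projection is weighted by the inverse variances. For every design, all variances and every convex function, projection stochastically reduces the absolute error at an end point. At an interior point this can fail. There, the standardized error and its negative are each stochastically bounded by the law with density $4c\{1-\Phi(c)\}$, $c>0$, and both bounds are sharp. The worst-case factor by which projection multiplies the pointwise mean squared error lies between $3/2$ and $3$. In the small-noise limit at a kink it is exactly $3/2$. For convex functions of two variables it is infinite.

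*AMS subject classifications:* Primary 62G08, 62F30; secondary 60E15, 60G15.

*Keywords:* convex regression, pointwise risk, projection, Slepian's inequality, stochastic domination, tangent cone.

## 1 INTRODUCTION

Suppose that a function is known to be convex and that the available estimate of it is not. Replacing the estimate by the nearest convex function, in a Hilbert space norm, brings it closer to the truth in that norm. Often, though, the quantity of interest is the value of the function at one point. Can the estimate of that value get worse, and if so, by how much?

The question arises from the work of Fils-Villetard, Guillou and Segers [6]. Their theory of projection estimators is confined to the Hilbert space topology. Their simulations show more: in section 5.3 of [6], projection lowers the mean squared error at every point, in every model tried.

We study whether this is a general phenomenon in the basic setting where the norm matches the noise. The design is finite, the errors are independent and normal, and the weights are the inverse variances. The projection estimator is then Hildreth's convex least-squares estimator [9].

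For monotone functions the answer in this setting is known. Lee [13] proved that isotonic regression reduces the mean squared error of every coordinate, and Kelly [11] showed that it reduces every absolute error stochastically. For some other cones the property fails, for instance for a tree order with many branches; see [14, 10, 5].

For convex functions, the answer depends on the position of the point. At an end point, Kelly's conclusion holds for all designs, variances and convex functions. This may be unexpected, since the end points are where the estimator is biased upwards and known to be inconsistent [7]. At an interior point, even Lee's conclusion fails. We determine the exact worst case for each of the two tails of the error. Both are given by one distribution, with second moment $3/2$, although the extremal designs are quite different.

Earlier work on convex least squares is of a different kind. It includes pointwise asymptotics [8, 3, 7], uniform rates [4], bounds on the total risk for arbitrary designs [2], and Lipschitz bounds in the supremum norm for constrained splines [12]. The risk reversal in [1] concerns the total risk under two nested constraints. We know of no earlier analogue of the Lee–Kelly theorem for convexity, nor of sharp pointwise bounds valid for all designs. Two of our devices are borrowed: testing the least-squares conditions against functions adapted to the knots of the estimator, as in [8, 4], and making convexity degenerate into monotonicity by geometric spacing, as in [2].

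The scope of the results should be made clear. At a general interior point we do not determine the worst-case mean squared error, but only place it between $3/2$ and $3$ times the initial one. The extremal examples use unequal variances and very uneven spacing, so they do not settle the equally spaced case with equal variances. Nor do we prove domination for the correlated initial estimators simulated in [6].

Section 2 bounds the error by extremes of two Gaussian fields. Section 3 contains the main results, and section 4 draws some consequences. The proofs are collected in the appendix.

## 2 THE ESTIMATOR

### 2.1 Model

The design points are $x_{-p}<\dots<x_0<\dots<x_q$, with $p,q\ge0$. The point of interest is $x_0=0$. Given $\sigma_l>0$, put $w_l=\sigma_l^{-2}$ and equip the functions on the design with the inner product
$$\langle g,h\rangle=\sum_l w_l\,g(x_l)h(x_l). \tag{2.1}$$
For $-p<l<q$, let $\Delta_lg$ be the slope of $g$ on $[x_l,x_{l+1}]$ minus its slope on $[x_{l-1},x_l]$. The convex functions form the cone $\mathcal K=\{g:\Delta_lg\ge0\text{ for all }l\}$. We call $l$ a *knot* of $g$ if $\Delta_lg>0$.

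The true function $f$ belongs to $\mathcal K$. The initial estimator is $\hat f=f+\varepsilon$, where the $\varepsilon(x_l)$ are independent $N(0,\sigma_l^2)$. The projection estimator is $\hat f^{\rm p}=\Pi(\hat f\mid\mathcal K)$. We compare the standardized errors
$$R=\frac{\hat f^{\rm p}(0)-f(0)}{\sigma_0},\qquad Z=\frac{\hat f(0)-f(0)}{\sigma_0}.$$
After rescaling and subtracting a constant, we may and do assume that $\sigma_0=1$ and $f(0)=0$.

If $\Delta_lg\ge0$ at every $l$ that is not a knot of $\hat f^{\rm p}$, then $\hat f^{\rm p}+tg\in\mathcal K$ for small $t>0$. For such $g$,
$$\langle g,\hat f^{\rm p}\rangle\ge\langle g,\hat f\rangle. \tag{2.2}$$

### 2.2 Two families of kernels

*One-sided kernels.* For $1\le k\le q$, put
$$b_k=\frac{\sum_{l=1}^kw_lx_l}{\sum_{l=1}^kw_lx_l^2},\qquad u_k(x)=(1-b_kx)\mathbf 1\{0<x\le x_k\},\qquad I_k=\|u_k\|^2.$$
Define $u_{-j}$ and $I_{-j}$ by reflection, and let $u_0=0$, $I_0=0$. For $k\ge1$,
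$$u_k(x_k)\le0,\qquad \langle u_k,a\rangle=I_k\,a(0)\ \text{ for affine }a,\qquad \langle u_k,f\rangle\le0. \tag{2.3}$$
The middle identity gives $\langle u_k,u_{k'}\rangle=I_k$ for $k\le k'$. Hence $(\langle u_k,\varepsilon\rangle)_{k\ge0}$ is distributed as a standard Brownian motion observed at the non-decreasing times $I_k$.

*Two-sided kernels.* A *window* $\alpha=(j,k)$, with $1\le j\le p$ and $1\le k\le q$, is the index set $\{-j,\dots,k\}\setminus\{0\}$. Put
$$v_\alpha=v_{j,k}=\max_{\ell\text{ affine}}\Big\{2\ell(0)-\sum_{l\in\alpha}w_l\,\ell(x_l)_+^2\Big\}. \tag{2.4}$$
There is a unique maximizer $\ell_\alpha$. Let $h_\alpha$ equal $(\ell_\alpha)_+$ on $\alpha$ and zero elsewhere. The maximizer is characterized by
$$\langle h_\alpha,a\rangle=a(0)\quad\text{for all affine }a. \tag{2.5}$$
In particular, $v_\alpha=\ell_\alpha(0)=\|h_\alpha\|^2$. Call $\alpha$ *full* if $\ell_\alpha>0$ on $\alpha$. The support of any $h_\alpha$ is a full window with the same kernel.

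The next lemma plays the part that the min-max formula plays in isotonic regression. Its bounds do not involve $f$.

LEMMA 2.1. *For every $f\in\mathcal K$ and every value of $\varepsilon$,*
$$\min\Big\{Z,\ \min_{\alpha\text{ full}}\frac{v_\alpha Z+\langle h_\alpha,\varepsilon\rangle}{v_\alpha+1}\Big\}\ \le\ R\ \le\ \max_{0\le j\le p,\ 0\le k\le q}\frac{Z+\langle u_{-j}+u_k,\varepsilon\rangle}{1+I_{-j}+I_k}.$$

The upper bound involves a sum of two independent Brownian motions. The lower bound does not, because each half of $h_\alpha$ depends on both ends of the window. Nevertheless, the field $\langle h_\alpha,\varepsilon\rangle$ can be compared with such a sum, whatever the design.

LEMMA 2.2. *There are numbers $s_\alpha,t_\alpha\ge0$, indexed by the full windows, such that $s_\alpha+t_\alpha=v_\alpha$ and*
$$\|h_\alpha-h_\beta\|^2\le|s_\alpha-s_\beta|+|t_\alpha-t_\beta|.$$

## 3 POINTWISE ERROR

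Let $\varphi$ and $\bar\Phi$ be the standard normal density and survival function. Let $\Gamma_d$ be a sum of $d$ independent unit exponential variables, independent of $Z$. For $c>0$, define
$$\Psi_d(c)=P\Big(Z+\frac{\Gamma_d}{2c}>c\Big)=\bar\Phi(c)+\int_0^\infty\varphi(c+\lambda)\sum_{r=0}^{d-1}\frac{(2c\lambda)^r}{r!}\,d\lambda. \tag{3.1}$$
The second expression uses $\varphi(c-\lambda)=e^{2c\lambda}\varphi(c+\lambda)$. We have $\Psi_d(0+)=1$ and
$$\Psi_1(c)=P(|Z|>c),\qquad \Psi_2(c)=2(1-c^2)\bar\Phi(c)+2c\varphi(c)=\int_c^\infty4t\bar\Phi(t)\,dt.$$
By a beta integral, each of the $d+1$ terms in (3.1) contributes $1/2$ to
$$\int_0^\infty2c\,\Psi_d(c)\,dc=\frac{d+1}2. \tag{3.2}$$

### 3.1 An arbitrary design point

THEOREM 3.1. *In the model of section 2.1, for all $c>0$,*
$$P(R>c)\le\Psi_2(c)\qquad\text{and}\qquad P(R<-c)\le\Psi_2(c).$$
*Consequently,*
$$E R_+^2\le\tfrac32,\qquad ER_-^2\le\tfrac32,\qquad ER^2\le3,\qquad|ER|\le\tfrac43\sqrt{2/\pi}. \tag{3.3}$$
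*The bounds (3.3) remain valid for correlated, centred normal errors with covariance matrix $\Sigma$, provided that $\operatorname{diag}(\sigma_l^2)-\Sigma$ is positive semi-definite.*

### 3.2 End points and junctions

When no constraint is centred at the point of interest, the two tails can be controlled together. A *$d$-junction* is a design consisting of a centre, labelled $0$, and $d$ disjoint arms. Each arm is a finite set of positive distances from the centre. Let $\mathcal J$ be the cone of functions that are convex along each arm, the centre included.

The model is that of section 2.1, with $\mathcal J$ in place of $\mathcal K$. The case $d=1$ is ordinary convex regression at an end point. The case $d=2$ is convex regression without the constraint $\Delta_0g\ge0$.

Consider first one arm $0<x_1<\dots<x_q$, without the centre. Let $\mathcal K_0$ be the cone of functions on the arm that are convex when extended by the value $0$ at the centre. Define
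$$F(y)=\langle1,\ y-\Pi(y\mid\mathcal K_0)\rangle.$$
Thus $F(\hat f-a)$ is the weighted sum of residuals on the arm when the fit at the centre is held at $a$.

LEMMA 3.2. *We have $F\ge0$. If $f\in\mathcal K_0$ and the errors are independent $N(0,\sigma_l^2)$, then for $c>0$ and $\lambda\ge0$,*
$$P\{F(\hat f-c)>\lambda\}\le e^{-2c\lambda}\,P\{F(\hat f+c)>\lambda\}.$$

THEOREM 3.3. *On every $d$-junction with $f\in\mathcal J$ and independent $N(0,\sigma_l^2)$ errors,*
$$P(|R|>c)\le\Psi_d(c)\quad\text{for all }c>0,\qquad ER^2\le\frac{d+1}2.$$

Taking $d=1$ gives the analogue of Kelly's theorem.

COROLLARY 3.4. *In the model of section 2.1, if $x_0$ is the first or the last design point, then*
$$P\{|\hat f^{\rm p}(x_0)-f(x_0)|>c\}\le P\{|\hat f(x_0)-f(x_0)|>c\},\qquad c>0.$$

### 3.3 Sharpness

THEOREM 3.5. *There are three sequences of models with the following properties, for all $c>0$.*

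*(i) For any given $d$, $d$-junctions with $f=0$ and $P(R>c)\to\Psi_d(c)$.*

*(ii) Models as in section 2.1, with $f$ a positive multiple of $|x|$ and $P(R>c)\to\Psi_2(c)$.*

*(iii) Models as in section 2.1, with $f=0$ and $P(R<-c)\to\Psi_2(c)$.*

*In each model, the variances $\sigma_l^2$, $l\ne0$, all equal the same integer multiple of $\sigma_0^2$.*

The examples are therefore homoscedastic regressions with replicated observations at $x_0$, the initial estimator being the vector of cell means.

Since $\Psi_d(0+)=1$, the errors in these examples converge in distribution. By the tail bounds, their moments converge too. So every bound in Theorems 3.1 and 3.3 is sharp, except possibly $ER^2\le3$, and
$$\tfrac32\le\sup ER^2\le3,$$
the supremum being over all models of section 2.1. By (iii), projection can do harm even when the true function is affine. As $\frac43\sqrt{2/\pi}\approx1.06$, the bias alone can exceed the standard deviation of the initial estimator. We do not know whether the supremum equals $3/2$.

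## 4 CONSEQUENCES

### 4.1 Limit distributions

Let $\mathcal F$ be closed and convex, and let $T_{\mathcal F}(f)$ be its tangent cone at $f\in\mathcal F$. Lemma 3.3 of [6] gives
$$\lim_{\eta\downarrow0}\frac{\Pi(f+\eta g\mid\mathcal F)-f}{\eta}=\Pi(g\mid T_{\mathcal F}(f)). \tag{4.1}$$
If $\mathcal F$ is a cone, the quotient equals $\Pi(f/\eta+g\mid\mathcal F)-f/\eta$.

Now fix the design and $f\in\mathcal K$. Let $\hat f_n$ be any initial estimators such that $(\hat f_n-f)/\eta_n\rightsquigarrow\varepsilon$, where $\eta_n\downarrow0$ and $\varepsilon$ is as in section 2.1. By Theorem 3.4 of [6], the error of $\Pi(\hat f_n\mid\mathcal K)$ at $x_0$, divided by $\eta_n\sigma_0$, converges in distribution to
$$R_\infty=\Pi(\varepsilon\mid T_{\mathcal K}(f))(x_0)/\sigma_0.$$

COROLLARY 4.1. *The bounds of Theorem 3.1 hold for $R_\infty$. At an end point, $P(|R_\infty|>c)\le\Psi_1(c)$. At a knot of $f$, $P(|R_\infty|>c)\le\Psi_2(c)$ and $ER_\infty^2\le3/2$, and these two bounds are sharp.*

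For instance, recentre the usual 95% confidence interval at the projection estimator. At an end point its asymptotic coverage is still at least 95%. At a knot, the infimum of that coverage over designs, variances and $f$ is $1-\Psi_2(1.96)\approx0.913$.

### 4.2 Boundary conditions

Two of the finite-dimensional classes in [6] consist of convex functions on a grid with boundary conditions. The class $\mathcal C_m$ contains the piece-wise linear convex functions on the half-line that vanish from the last grid point on. The class $\mathcal A_m$ contains the piece-wise linear Pickands dependence functions. These are convex on $[0,1]$, equal to one at both ends, and have slopes in $[-1,1]$.

COROLLARY 4.2. *Let $m\ge2$ and let $f$ belong to $\mathcal C_m$ or $\mathcal A_m$. Suppose that its free grid values are observed with independent $N(0,\sigma_l^2)$ errors, and project onto the class in the inner product (2.1). Then the tail bounds of Theorem 3.1 hold at every free grid point. For $\mathcal C_m$, Corollary 3.4 holds at the origin.*

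The inner product here is (2.1), not the Lebesgue one used in [6].

### 4.3 Several variables

COROLLARY 4.3. *Replace the design in section 2.1 by a finite subset of $\mathbb R^2$, and $\mathcal K$ by the cone of restrictions of convex functions. Then the supremum of $ER^2$ over designs, variances and convex functions is infinite.*

## A PROOFS

We use the following *sign rule* repeatedly. If a finite sequence $(a_l)$ has sum zero and is first non-positive and then non-negative, then $\sum a_lb_l\ge0$ for every non-decreasing $(b_l)$. To see this, subtract from $b$ its value at the change of sign.

The letters $W_r$ denote independent standard Brownian motions, independent of $Z$. Recall that for $c>0$, the variable $2c\sup_{t\ge0}\{W_r(t)-ct\}$ is unit exponential.

### A.1 Proofs for section 2

PROPERTIES OF THE KERNELS. The first two statements in (2.3) follow from $b_k\ge1/x_k$ and $\langle u_k,x\rangle=0$. For the third, apply the sign rule to $-w_lx_lu_k(x_l)$ and the non-decreasing sequence $f(x_l)/x_l$.

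In (2.4), $\ell(0)$ is a strict convex combination of $\ell(x_{-1})$ and $\ell(x_1)$. The objective is therefore concave and tends to $-\infty$ at infinity. Its first-order condition is (2.5). This condition forces $h_\alpha$ to be positive somewhere on each side of $0$, so $\ell_\alpha(x_{\pm1})>0$. The objective is strictly concave near such a function, whence uniqueness.

By (2.5), adding or deleting points at which $\ell_\alpha\le0$ does not change $\ell_\alpha$. In particular, the support of $h_\alpha$ is a full window with the same kernel. □

PROOF OF LEMMA 2.1. Let $k$ be the first positive knot of $\hat f^{\rm p}$, or $q$ if there is none. Define $-j$ likewise on the left. Then $\hat f^{\rm p}$ is affine on $[x_{-j},0]$ and on $[0,x_k]$.

Put $g=u_{-j}+\mathbf 1_{\{0\}}+u_k$. This function is concave on $[x_{-j},x_k]$. It vanishes outside that interval, and it is non-positive at each end of the interval other than $0$. Hence $\Delta_lg\le0$ for $l\ne-j,k$, and (2.2) applies to $-g$. By (2.3),
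$$(1+I_{-j}+I_k)R=\langle g,\hat f^{\rm p}\rangle\le\langle g,\hat f\rangle\le Z+\langle u_{-j}+u_k,\varepsilon\rangle.$$

For the lower bound, suppose first that $0$ is a knot or an end point. Then (2.2) with $g=\mathbf 1_{\{0\}}$ gives $R\ge Z$.

Otherwise, $\hat f^{\rm p}$ is affine on $[x_{-j},x_k]$. Take $\alpha=(j,k)$ and $g=h_\alpha+v_\alpha\mathbf 1_{\{0\}}$. This function equals $(\ell_\alpha)_+$ on $[x_{-j},x_k]$ and zero outside, so $\Delta_lg\ge0$ for $l\ne-j,k$. By (2.5) and Jensen's inequality, $\langle h_\alpha,f\rangle\ge f(0)=0$. Now (2.2) yields $(v_\alpha+1)R\ge v_\alpha Z+\langle h_\alpha,\varepsilon\rangle$. Finally, replace $\alpha$ by the support of $h_\alpha$. □

PROOF OF LEMMA 2.2. *Step 1: extending a window on one side raises its line on the other.* We claim that, for $j<j'$,
$$\ell_{j',k}(x)\ge\ell_{j,k}(x)\qquad\text{for }x\ge x_k. \tag{A.1}$$
The difference $h_{j',k}-h_{j,k}$ is orthogonal to all affine functions. If it is zero, the two lines agree at $x_{\pm1}$ and so coincide. Otherwise it changes sign at least twice. It is non-negative on the added points. On $(j,k)$ it is zero or has the sign of the affine function $\ell_{j',k}-\ell_{j,k}$. Its signs must therefore be $+,-,+$. So that affine function is increasing and is positive at $x_k$, which proves (A.1). The mirror image of (A.1) holds as well.

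*Step 2: increments of $v$.* Let $r\ge2$, and replace the weight $w_r$ by $t\in[0,w_r]$ in the definition of $v_{j,r}$. By (2.4), the result is a continuous convex function of $t$. It has subgradient $-\ell^{\,t}_{j,r}(x_r)_+^2$, where $\ell^{\,t}_{j,r}$ is the maximizer. Therefore
$$v_{j,r-1}-v_{j,r}=\int_0^{w_r}\ell^{\,t}_{j,r}(x_r)_+^2\,dt.$$
By (A.1), the integrand is non-decreasing in $j$, whence
$$v_{j,r-1}-v_{j,r}\le v_{p,r-1}-v_{p,r}. \tag{A.2}$$

*Step 3: intermediate windows are full.* Suppose that $j<j'$, $k<k'$, and that $(j',k)$ and $(j,k')$ are full. Let $k\le r\le k'$.

If $\ell_{j,r}(x_r)\le0$, then this line is non-positive to the right of $x_r$. It then equals $\ell_{j,k'}$, contradicting fullness. So $\ell_{j,r}(x_r)>0$, and by (A.1) also $\ell_{j',r}(x_r)>0$.

In the same way $\ell_{j,k}(x_{-j})>0$, while $\ell_{j',k}(x_{-j'})>0$ by assumption. By the mirror image of (A.1), both inequalities persist when $k$ is replaced by $r$. Thus $(j,r)$ and $(j',r)$ are full.

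For $r>k$ we also have $\ell_{j,r-1}(x_r)>0$. Otherwise $\ell_{j,r}=\ell_{j,r-1}$, and $(j,r)$ would not be full.

*Step 4: adding one point.* In the situation of step 3, fix $k<r\le k'$ and write
$$\alpha=(j',k),\quad\beta=(j,r),\quad\beta^-=(j,r-1),\quad\gamma=(j',r),\quad\gamma^-=(j',r-1).$$
We claim that
$$\langle h_\alpha,\ h_{\beta^-}-h_\beta\rangle\le v_{\gamma^-}-v_\gamma. \tag{A.3}$$
Put $L=\alpha\setminus\beta$, $C=\alpha\cap\beta$ and $D=\beta\setminus\alpha$. Abbreviate $\sum_{l\in S}w_lg(x_l)$ to $\sum_Sg$. Consider the affine functions $\kappa=\ell_{\beta^-}-\ell_\beta$ and $\chi=\ell_\alpha-\ell_\gamma$. All five windows are full, so (2.5) gives, for affine $a$,
$$\sum_\beta\kappa a=\rho\,a(x_r),\qquad\sum_\alpha\chi a=\sum_D\ell_\gamma a=\mu\,a(\xi), \tag{A.4}$$
where
$$\rho=w_r\ell_{\beta^-}(x_r)>0,\qquad\mu=\sum_D\ell_\gamma>0,\qquad\xi=\frac1\mu\sum_Dx\,\ell_\gamma>x_k.$$
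Taking $a=1$ and $a=\kappa$ in the first identity shows that $\kappa(x_r)>0$. Taking $a=x_r-x$ shows that $\kappa$ vanishes at
$$z=\frac{\sum_\beta(x_r-x)x}{\sum_\beta(x_r-x)}\in[x_{-j},x_r).$$
So $\kappa$ is a positive multiple of $x-z$. The same argument, applied to the second identity, shows that $\chi$ is increasing and that $\sum_\alpha\chi\cdot(\xi-x)=0$.

Next we show that $z\le\xi$. On $\beta^-$, the function $(x-z)(x_r-x)$ has weighted sum zero and changes sign from negative to positive. The function $\mathbf 1_D\,\ell_\gamma/(x_r-x)$ is non-decreasing there, because $\ell_\gamma$ is affine and positive on $D$, including at $x_r$. The sign rule gives $\sum_{D\setminus\{r\}}(x-z)\ell_\gamma\ge0$. The term at $r$ is positive, so $\xi\ge z$.

It follows that $\mathbf 1_L\,(z-x)/(\xi-x)$ is non-increasing on $\alpha$. Applying the sign rule to $\chi\cdot(\xi-x)$, we obtain $\sum_L\chi\cdot(z-x)\le0$. Equivalently, $\sum_L\ell_\alpha\kappa\ge\sum_L\ell_\gamma\kappa$. Hence, by (2.5), (A.4) and (A.1),
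$$\begin{aligned}
\langle h_\alpha,h_{\beta^-}-h_\beta\rangle&=\sum_C\ell_\alpha\kappa=\kappa(0)-\sum_L\ell_\alpha\kappa\\
&\le\kappa(0)-\sum_L\ell_\gamma\kappa=\sum_\beta\ell_\gamma\kappa\\
&=w_r\ell_{\beta^-}(x_r)\ell_\gamma(x_r)\le w_r\ell_{\gamma^-}(x_r)\ell_\gamma(x_r).
\end{aligned}$$
The last expression equals $\sum_\gamma\ell_\gamma\ell_{\gamma^-}-\sum_{\gamma^-}\ell_{\gamma^-}\ell_\gamma=v_{\gamma^-}-v_\gamma$. This proves (A.3).

*Step 5: conclusion.* For $\alpha=(j,k)$, define
$$\psi_\alpha=v_{p,k}-v_{j,q},\qquad s_\alpha=\frac{v_\alpha+\psi_\alpha}2,\qquad t_\alpha=\frac{v_\alpha-\psi_\alpha}2.$$
By (2.4), both $v_{p,k}$ and $v_{j,q}$ lie in $(0,v_\alpha]$, so $s_\alpha,t_\alpha\ge0$. For any two full windows $\alpha$ and $\beta$,
$$|s_\alpha-s_\beta|+|t_\alpha-t_\beta|=\max\{|v_\alpha-v_\beta|,\ |\psi_\alpha-\psi_\beta|\}.$$
If $\beta\subset\alpha$, then $\langle h_\alpha,h_\beta\rangle=\ell_\alpha(0)=v_\alpha$, so $\|h_\alpha-h_\beta\|^2=v_\beta-v_\alpha$.

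If the windows are not nested, write $\alpha=(j',k)$ and $\beta=(j,k')$ as in step 3. We have $\langle h_\alpha,h_{j,k}\rangle=v_\alpha$. Sum (A.3) over $r$ and use (A.2) to get
$$v_\alpha-\langle h_\alpha,h_\beta\rangle\le v_{p,k}-v_{p,k'}.$$
By symmetry, $v_\beta-\langle h_\alpha,h_\beta\rangle\le v_{j,q}-v_{j',q}$. Adding the two inequalities gives $\|h_\alpha-h_\beta\|^2\le\psi_\alpha-\psi_\beta$. □

### A.2 Proofs for section 3

PROOF OF THEOREM 3.1. Denote the lower and upper bounds in Lemma 2.1 by $\underline R$ and $\overline R$. The event $\overline R>c$ is the event
$$Z+\max_j\{\langle u_{-j},\varepsilon\rangle-cI_{-j}\}+\max_k\{\langle u_k,\varepsilon\rangle-cI_k\}>c.$$
The three terms are independent, and each maximum is stochastically at most $\sup_t\{W_1(t)-ct\}$. Hence $P(\overline R>c)\le\Psi_2(c)$.

For the other tail, put $X_\alpha=-\langle h_\alpha,\varepsilon\rangle$ and $X'_\alpha=W_1(s_\alpha)+W_2(t_\alpha)$. Both fields are independent of $Z$. By Lemma 2.2, they have equal variances and $EX_\alpha X_\beta\ge EX'_\alpha X'_\beta$. For centred normal vectors related in this way, Slepian's inequality [15] states that
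$$P(X_\alpha>a_\alpha\text{ for some }\alpha)\le P(X'_\alpha>a_\alpha\text{ for some }\alpha)$$
for all real numbers $a_\alpha$.

Condition on $Z$ and put $\lambda=c+Z$. If $\lambda>0$, then $\underline R<-c$ means that $X_\alpha>c+\lambda(s_\alpha+t_\alpha)$ for some $\alpha$. The conditional probability of this is at most
$$P\Big(\sup_s\{W_1(s)-\lambda s\}+\sup_t\{W_2(t)-\lambda t\}>c\Big)=P(\Gamma_2>2c\lambda).$$
If $\lambda\le0$, the last probability is one. Therefore
$$P(\underline R<-c)\le P\{\Gamma_2>2c(c+Z)\}=\Psi_2(c).$$
The moment bounds follow from (3.2) and $\int_0^\infty\Psi_2=\frac43\sqrt{2/\pi}$.

Finally, $\overline R_+$, $\underline R_-$ and their squares are convex functions of $\varepsilon$. If $\varepsilon$ has covariance matrix $\Sigma$, add an independent centred normal vector with covariance matrix $\operatorname{diag}(\sigma_l^2)-\Sigma$. By Jensen's inequality, this does not decrease their expectations. □

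PROOF OF LEMMA 3.2. The constant $-1$ belongs to $\mathcal K_0$, so $F\ge0$. Let $\tau=\tau(y)$ be the first knot of $\Pi(y\mid\mathcal K_0)$, or $q$ if there is none. Extended by $0$ at the centre, the function $1-u_\tau$ has $\Delta_l\ge0$ for all $l\ne\tau$. As in (2.2), it follows that $\langle1-u_\tau,\,y-\Pi(y\mid\mathcal K_0)\rangle\le0$. The projection is a multiple of $x$ up to $x_\tau$, hence orthogonal to $u_\tau$. Thus
$$F(y)\le\langle u_{\tau(y)},y\rangle. \tag{A.5}$$
So $\{F>\lambda\}$ is the disjoint union of the sets
$$A_k=\{y:\ F(y)>\lambda,\ \ \langle u_k,y\rangle>\lambda,\ \ \langle u_l,y\rangle\le\lambda\text{ for }l<k\}.$$

We claim that $y\in A_k$ implies $y_t=y+t(1-u_k)\in A_k$ for all $t\ge0$. Since $1-u_k=b_kx$ up to $x_k$, the products $\langle u_l,y_t\rangle$, $l\le k$, do not depend on $t$. It remains to show that $F(y_t)$ stays above $\lambda$.

The set of data vectors whose projection has a given set of knots $J$ is convex. On it, the projection is the linear projection $P_J$ onto the piece-wise linear functions that vanish at the centre and change slope only in $J$. Hence the continuous function $t\mapsto F(y_t)$ is affine on each of finitely many intervals, with slope
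$$\langle\zeta,1-u_k\rangle,\qquad\text{where }\zeta=1-P_J1.$$
Whenever $F(y_t)>\lambda$, inequality (A.5) forces $\tau(y_t)\ge k$. Then $\zeta=1-bx$ up to $x_k$, for some $b$. So $\langle\zeta,u_k\rangle=I_k$, while
$$\langle\zeta,1\rangle=\|\zeta\|^2\ge\sum_{l=1}^kw_l(1-bx_l)^2\ge I_k.$$
The slope is thus non-negative whenever $F(y_t)>\lambda$, and the claim follows.

Now $\hat f+c=(\hat f-c+2cu_k)+2c(1-u_k)$. By the claim and a change of normal mean,
$$P(\hat f+c\in A_k)\ge P(\hat f-c+2cu_k\in A_k)=E\Big[\mathbf 1\{\hat f-c\in A_k\}\,e^{2c(\langle u_k,\varepsilon\rangle-cI_k)}\Big].$$
On the event inside the expectation, (2.3) gives $\langle u_k,\varepsilon\rangle-cI_k\ge\langle u_k,\hat f-c\rangle>\lambda$. Sum over $k$ to finish the proof. □

PROOF OF THEOREM 3.3. Let $G_r(a)$ be the value of $F(\hat f-a)$ on arm $r$, and put $G=\sum_rG_r$. The processes $G_1,\dots,G_d$ and the variable $Z$ are independent.

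Hold the value at the centre at $a$ and minimize half the sum of squares over the other values. The result is a strictly convex function of $a$, with derivative $a-Z-G(a)$ and minimizer $R$. Hence
$$R>c\iff G(c)>c-Z,\qquad R<-c\iff G(-c)<-c-Z.$$
Since $G\ge0$, integrating over $Z$ yields
$$P(|R|>c)=2\bar\Phi(c)+\int_0^\infty\varphi(c+\lambda)\Big[e^{2c\lambda}P\{G(c)>\lambda\}-P\{G(-c)>\lambda\}\Big]d\lambda. \tag{A.6}$$

Let $E_1,\dots,E_d$ be independent unit exponential variables, independent of everything else. Lemma 3.2 says that $G_r(c)$ is stochastically at most $\min\{G_r(-c),E_r/(2c)\}$. Summing over the arms, $G(c)$ is stochastically at most $\min\{G(-c),\Gamma_d/(2c)\}$, with independent entries. The bracket in (A.6) is therefore at most
$$\big\{e^{2c\lambda}P(\Gamma_d>2c\lambda)-1\big\}\,P\{G(-c)>\lambda\}\le\sum_{r=1}^{d-1}\frac{(2c\lambda)^r}{r!}.$$
Compare with (3.1) and apply (3.2). □

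PROOF OF THEOREM 3.5. We use a continuity property of projections. Suppose that matrices $M_K$ converge to $M$ and that $Mg>0$ componentwise for some $g$. Then the projections onto $\{g:M_Kg\ge0\}$ converge pointwise to the projection onto $\{g:Mg\ge0\}$. Indeed, the projections of a fixed vector are bounded, and their limit points lie in the limit cone. The strictly feasible points are dense in that cone, and each of them is eventually feasible.

Put $\delta=2^{-n}$, $N=4^n$, $w_0=1$ and $w_l=\delta$ for $l\ne0$. Write $g_l$ for $g(x_l)$. We take iterated limits, the last being $n\to\infty$, and bound the relevant probability from below. A diagonal argument over rational $c$, together with Theorems 3.1 and 3.3, then gives the stated sequences.

(i) Give each arm the points $K,K^2,\dots,K^{N+1}$. As $K\to\infty$, the constraints on an arm become $g_0\ge g_1\ge\dots\ge g_N$. Let $S$ consist of the centre and the first $m_r\le N$ points of arm $r$, for $r=1,\dots,d$. The indicator of $S$ belongs to the limit cone. So the projection onto that cone satisfies
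$$R\,\langle\mathbf 1_S,1\rangle\ge\langle\mathbf 1_S,\hat f^{\rm p}\rangle\ge\langle\mathbf 1_S,\varepsilon\rangle.$$
Consequently,
$$P(R>c)\ge P\Big(Z+\sum_{r=1}^d\max_{0\le m\le N}\{W_r(m\delta)-cm\delta\}>c\Big).$$
As $n\to\infty$, the right-hand side increases to $\Psi_d(c)$.

(ii) Lay out the two-armed designs of (i) on the line. Since $T_{\mathcal K}(|x|)=\mathcal J$, the assertion follows from (i) and (4.1), on taking $f=|x|/\eta$ with $\eta\downarrow0$.

(iii) Take $x_{\pm l}=\pm(1+K^{-1}+\dots+K^{1-l})$ for $1\le l\le N$. As $K\to\infty$, the constraints become
$$2g_0\le g_{-1}+g_1,\qquad g_1\le\dots\le g_N,\qquad g_{-1}\le\dots\le g_{-N}.$$
For $1\le j,k\le N$, put $s=1/(4j\delta)$ and $t=1/(4k\delta)$. Let $h$ equal $2s$ on $\{-j,\dots,-1\}$, equal $2t$ on $\{1,\dots,k\}$, and vanish elsewhere. Put $g=h+(s+t)\mathbf 1_{\{0\}}$. Then $-g$ belongs to the limit cone, so the projection onto that cone satisfies
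$$(1+s+t)R\le\langle g,\hat f^{\rm p}\rangle\le(s+t)Z+\langle h,\varepsilon\rangle.$$
The first inequality uses the monotonicity of $\hat f^{\rm p}$ on each side and the constraint at $0$.

Comparing covariances shows that the field $-\langle h,\varepsilon\rangle$ is distributed as $W_1(s)+W_2(t)$. Hence
$$P(R<-c)\ge P\Big(\max_{j,k}\{W_1(s)+W_2(t)-(c+Z)(s+t)\}>c\Big).$$
As $n\to\infty$, the set of available times increases to a dense subset of $(0,\infty)$. The right-hand side therefore tends to $P\{\Gamma_2>2c(c+Z)\}=\Psi_2(c)$. □

### A.3 Proofs for section 4

PROOF OF COROLLARY 4.1. By (4.1), $R_\infty$ is the pointwise limit of $R$ in the models with true function $f/\eta$. Fatou's lemma transfers the bounds of Theorem 3.1 and Corollary 3.4.

If $0$ is a knot of $f$, then $T_{\mathcal K}(f)=T_{\mathcal J}(f)$, where $\mathcal J$ is the cone of the corresponding 2-junction. So Theorem 3.3 transfers as well. Sharpness follows from Theorem 3.5(i), with $d=2$, on taking $f=|x|$. □

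PROOF OF COROLLARY 4.2. Each class is the set of convex functions on an enlarged design that take prescribed values on a subset $B$. For $\mathcal C_m$, prescribe zero at the last grid point and at one further point. For $\mathcal A_m$, prescribe $1$ at $0$ and $1$, and $1+1/m$ at $-1/m$ and $1+1/m$. In both cases, the members with all $\Delta_l>0$ are dense in the class.

Add independent normal observations of the prescribed values, with variance $\eta^2$, and project onto $\mathcal K$ for the enlarged design. Let $Q$ be the weighted sum of squares over the free points.

Take a member $g$ of the class with all $\Delta_lg>0$. For small $\eta$, it remains convex when its values on $B$ are replaced by the observed ones. The minimal total sum of squares is then at most $Q(g)$. So, as $\eta\downarrow0$, the projections stay bounded, and every limit point belongs to the class and minimizes $Q$ over it. This minimizer is unique. Apply Theorem 3.1, Corollary 3.4 and Fatou's lemma. □

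PROOF OF COROLLARY 4.3. Place the arms of a $d$-junction on $d$ distinct rays from the origin, and let $|x|$ be the Euclidean norm. We show that $T_{\mathcal K}(|x|)=\mathcal J$.

The closed convex cone $\mathcal J$ contains $\mathcal K$ and $-|x|$, so it contains the tangent cone. Conversely, let $g\in\mathcal J$, and consider a design point other than the origin, on the ray with unit direction $e$. Let $r\mapsto a+br$ support $g$ along that ray at that point. For large $t$, the affine function $x\mapsto a+(b+t)e'x$ touches $g+t|x|$ at the point and lies below it on the whole design. At the origin, the constant $g(0)$ does the same. So $g+t|x|$ is the restriction of a maximum of affine functions, and $g\in T_{\mathcal K}(|x|)$.

By (4.1), Theorem 3.5(i) and Fatou's lemma, the supremum of $ER^2$ is at least $(d+1)/2$. Since $d$ is arbitrary, it is infinite. □
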